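# Minimax correction for contamination in egocentric-network randomized trials with randomized tracer words

Claude

*Autonomous unpublished manuscript*

## Abstract

In an egocentric-network randomized trial (ENRT), unrecorded edges between ego-networks bias the estimates of direct and indirect effects. Existing corrections require sensitivity parameters or a model for these edges. We determine how much must be measured to dispense with both. We consider trials that give $K$ inert *tracer words* to randomly chosen egos and later ask participants which words they recognize. Each word squares the contamination bias. With $n$ egos and at most $d$ latent edges per participant, the minimax mean squared error over all designs and estimators has order $(d/n)^{2^{K+1}/(2^{K+1}+1)}$ if $2^K\le d$, and order $1/n$ if $2^K>d$. This holds for both effects. When no exposure mapping is imposed, we also find the exact asymptotic constant and a design that attains it. Finally, $O(\log n)$ yes/no questions achieve the worst-case rate of a researcher who knows the entire network, even if participants forget words at unknown individual rates.

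## 1 Introduction

Peer interventions are meant to reach people who are not treated themselves. Evaluating them usually requires knowing who is connected to whom, and in hard-to-reach populations this information is seldom available. An ENRT works with much less. It enrolls *egos*, lets each ego recruit a few *alters*, and randomizes the egos (Latkin et al., 2009; Buchanan et al., 2018). The weakness of the design is contamination. An alter may know several egos, and egos may know each other.

Weinstein and Nevo (2026) derived the resulting bias of the Horvitz–Thompson estimators and developed a sensitivity analysis for it. Their corrections depend on postulated edge probabilities and, for the direct effect, on an interaction parameter $\kappa$. They also showed how recall surveys can calibrate these inputs when exposure probabilities are homogeneous or explained by covariates, and suggested that this should inform future data collection. We take up the question that this suggestion raises. What must a trial collect in order to estimate the effects with no model for the latent edges, and how accurate can it then be?

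Our answer starts from their motivating example, the HPTN 037 study. Treated egos in that trial were taught distinctive terms, and recognition of these terms later revealed contamination (Simmons et al., 2015). Such data show *who* was contaminated. They do not show *how likely* each person was to be contaminated, which is what a weighting estimator needs. We therefore randomize additional words separately from the treatment, and obtain three results.

1. **Minimax rates (Theorem 1).** With $K=0,1,2,3,\ldots$ words, the best possible root mean squared error is $d/n$ to the power $1/3,\,2/5,\,4/9,\,8/17,\ldots$, as long as $2^K\le d$. Once $2^K>d$, exactly unbiased root-$n$ estimation is possible. The lower bounds cover every joint randomization of treatments and words, even with perfect exposure validation for everyone.
2. **Exact risk (Theorem 2).** Under arbitrary neighborhood interference, the minimax constant and the optimal treated fraction are determined by a Chebyshev problem on $\{0,\ldots,d\}$.
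3. **Matching a known network (Theorem 3).** Logarithmically many questions give mean squared error $O(d/n)$, even with unknown individual recall probabilities. Observing the whole network cannot improve this worst-case rate.

No participant is asked to identify an additional contact.

Four lines of research bear on these results. First, Chao et al. (2023) use validation data to correct misclassified membership in non-overlapping ego-networks. Their paper and that of Weinstein and Nevo (2026) are the closest in subject, and neither addresses optimality. Second, Kandiros et al. (2024, 2026) bound the risk of experiments on an observed network. Karwa and Airoldi (2026) develop a general minimax theory that also treats cluster memberships unknown at the design stage. We use the same criterion, but our network is never observed. Third, without network data one can estimate effects averaged over the contamination that the design induces (Sävje et al., 2021), or total effects in additive and low-degree models (Yu et al., 2022; Cortez et al., 2022). Like Cortez et al., we use polynomial extrapolation, but with one outcome measurement and no low-degree assumption. Fourth, tracer words are related to aggregated relational data (Breza et al., 2020) and to probabilistic counting (Flajolet and Martin, 1985).

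We also borrow two technical ideas. One is the duality between moment matching and polynomial approximation (Lepski et al., 1999; Cai and Low, 2011). The other is the estimation of a reciprocal probability by a waiting time (Haldane, 1945; Neu and Bartók, 2016).

Section 2 describes the trials and the minimax problem. Section 3 gives the estimators and the theorems, and Section 4 discusses their scope. The Appendix contains all proofs.

## 2 Egocentric-network randomized trials with tracer words

### 2.1 Setup and latent edges

There are $n$ egos. To treat both effects at once, we call the $N$ units whose outcomes are analyzed *respondents*. Each respondent $i$ has a known *anchor* $e(i)$ among the egos. For the indirect effect, the respondents are the alters and $e(i)$ is the recruiting ego. For the direct effect, the respondents are the egos and $e(i)=i$. Ego $j$ anchors $m_j$ respondents, where $1\le m_j\le m$ for a fixed $m$.

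Let $H_i$ be the set of egos other than $e(i)$ to which $i$ is connected. These sets are fixed and unobserved. Write $h_i=|H_i|$ and $o_j=|\{i:j\in H_i\}|$. Fix a constant $\Lambda\ge 3m^2$, and let $d$ be an integer with $1\le d\le n-1$.

**Assumption 1 (Latent degrees).** $h_i\le d$ for all $i$, and $n^{-1}\sum_j o_j^2\le\Lambda d^2$.

The second condition prevents a few egos from holding most latent edges. It is automatic for undirected ego–ego networks. The edges may be related to the potential outcomes in any way.

### 2.2 Experimental design, potential outcomes, and estimands

Let $Z_j\in\{0,1\}$ be the treatment of ego $j$. Let $G_i=\mathbb I\{Z_j=1\text{ for some }j\in H_i\}$ indicate that respondent $i$ is contaminated.

**Assumption 2 (Neighborhood interference).** $Y_i=y_i(Z_{e(i)},\boldsymbol Z_{H_i})$ for fixed functions $y_i$ with values in $[0,1]$.

Put $a_i=y_i(0,\boldsymbol 0)$ and $b_i=y_i(1,\boldsymbol 0)$. The estimand is
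$$\theta=\frac1N\sum_i(b_i-a_i).$$
We consider three models, each subject to Assumptions 1 and 2.

- In $\mathcal M_{IE}$, the respondents are alters, and $Y_i=b_i$ whenever $Z_{e(i)}=1$ or $G_i=1$.
- In $\mathcal M_{DE}$, the respondents are egos, $j\in H_i$ if and only if $i\in H_j$, and $Y_i$ depends only on $(Z_i,G_i)$.
- In $\mathcal M$, the respondents are of either kind and nothing more is assumed. There is no exposure mapping, and influence between egos may be asymmetric.

The first two are the settings of Weinstein and Nevo (2026), and $\theta$ equals their $IE$ and $DE$, respectively.

Now let $W_{jk}\in\{0,1\}$ indicate that ego $j$ is given word $k\in\{1,\ldots,K\}$ and asked to pass it on. We call $L_j=(Z_j,W_{j1},\ldots,W_{jK})$ the *label* of ego $j$.

**Assumption 3 (Tracer words).** Words do not affect outcomes, and they travel along the same edges as the treatment. Respondent $i$ recognizes word $k$ according to
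$$R_{ik}=\max\{W_{jk}:j\in H_i\cup\{e(i)\}\}.$$

Respondents do not report who told them a word, or how many people did. Section 3.4 allows recall errors.

### 2.3 Observed data and minimax risk

The researcher observes all labels and, for each respondent, $Y_i$, $G_i$ and $R_i=(R_{i1},\ldots,R_{iK})$. Observing $G_i$ amounts to asking everyone whether they heard about the intervention from another source. Thus $K=0$ already describes a trial with complete and error-free validation data.

A *design* is any distribution of $\boldsymbol L=(L_1,\ldots,L_n)$. For each model, define
$$\mathsf R_K=\inf_{\text{design},\,\widehat\theta}\ \sup\ \mathbb E(\widehat\theta-\theta)^2,$$
where the supremum is over the networks and potential outcomes in the model. Let $\mathsf R_K(p)$ be the same quantity when treatments must be independent Bernoulli$(p)$ variables, while words may be allocated in any way.

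Throughout, $M=2^K$ and $q=1-p$. Unless stated otherwise, positive constants $c,C$ and the constants implicit in $\asymp$ depend only on $K,m,\Lambda$.

**Example 1 (Validation data are not enough).** Let $p=1/2$. Suppose that half of the alters have no latent edge and half have one, and that the means of $a_i$ in the two halves are $\alpha_0$ and $\alpha_1$. The second half is contaminated half of the time. Verified unexposed alters therefore reveal $(2\alpha_0+\alpha_1)/3$, whereas $\theta$ involves $(\alpha_0+\alpha_1)/2$.

## 3 Minimax correction for contamination

### 3.1 Bias-corrected estimators

The *doubling design* has parameters $p\in(0,1/2]$ and $s\in(0,1]$, and assigns labels independently across egos. An ego is treated with probability $p$, in which case it receives no word. An untreated ego receives word $k$ with probability $1-q^{s2^{k-1}}$, independently over $k$. Let $B_j$ indicate that ego $j$ is *blank*, meaning untreated and without words. This has probability $p_0=q^{1+s(M-1)}$.

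For $0\le l<M$, let $S_l$ be the set of words with $\sum_{k\in S_l}2^{k-1}=l$. Given a polynomial $Q(u)=\sum_{l=0}^{M-1}c_lu^l$, define
$$w_i=\sum_{l=0}^{M-1}c_l\prod_{k\in S_l}(1-R_{ik})$$
and
$$\widehat\theta_Q=\frac1N\sum_i\left(\frac{Z_{e(i)}}p-\frac{B_{e(i)}}{p_0}\right)(1-G_i)\,w_i\left(Y_i-\frac12\right).\tag{1}$$

**Proposition 1.** *Under the doubling design and Assumptions 1–3,*
$$\mathbb E\,\widehat\theta_Q=\frac1N\sum_i(b_i-a_i)\,q^{h_i}Q(q^{sh_i}).$$
*With $\Gamma=\sum_l|c_l|$,*
$$\operatorname{sd}(\widehat\theta_Q)\le|Q(1)|\left\{\frac{\sum_jm_j^2}{4N^2}\left(\frac1p+\frac1{p_0}\right)\right\}^{1/2}+C\Gamma\left\{\frac{d(1+pd)}n\right\}^{1/2}.$$
*In $\mathcal M_{IE}$, both conclusions also hold when the factor $1-G_i$ is deleted from (1).*

Two choices of $Q$ are particularly useful.

**Corollary 1.** *Let $s=1$.*

*(a) If $uQ(u)=1-(1-u)^M$, then*
$$\mathbb E\,\widehat\theta_Q=\theta-\frac1N\sum_i(b_i-a_i)\Pr(G_i=1)^{2^K}.\tag{2}$$

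*(b) If $d<M$ and $uQ(u)=1-\prod_{h=0}^d(1-uq^{-h})$, then $\widehat\theta_Q$ is exactly unbiased.*

For $K=0$, equation (2) is the indirect-effect bias found by Weinstein and Nevo (2026). Every added word squares each respondent's bias factor, and the weights in (a) do not depend on $d$. With one word they are $w_i=1+R_{i1}$, so a respondent who recognizes the word counts twice. For the direct effect, no interaction parameter $\kappa$ is needed.

**Example 2.** Let $p=0.2$ and $h_i=2$. The share of respondent $i$'s effect lost in (2) is about $36\%$, $13\%$, $1.7\%$ and $0.03\%$ for $K=0,1,2,3$.

The estimator also yields confidence intervals that account for the remaining bias.

**Corollary 2.** *Use the estimator of Corollary 1(a), with $np\to\infty$ and $pd\to0$. The interval*
$$\widehat\theta_Q\pm\left\{(pd)^M+1.96\left(\frac{\sum_jm_j^2}{4N^2p}\right)^{1/2}\right\}$$
*has asymptotic coverage at least $95\%$, uniformly over $\mathcal M$.*

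### 3.2 Minimax rates for the indirect and direct effects

Our main result is that no allocation of treatments and words, and no estimator, improves on squaring.

**Theorem 1.** *Fix $K\ge0$. In each of $\mathcal M_{IE}$, $\mathcal M_{DE}$ and $\mathcal M$, for all $1\le d\le n-1$,*
$$\mathsf R_K\asymp\begin{cases}(d/n)^{2M/(2M+1)},&d\ge M,\\[2pt] 1/n,&d<M.\end{cases}$$
*Moreover, for $1/n\le p\le1/2$,*
$$\mathsf R_K(p)\asymp\frac1{np}+\mathbb I\{d\ge M\}\min(1,pd)^{2M}.$$
*In $\mathcal M_{IE}$, the same rates hold when the $G_i$ are not observed.*

The following threshold is an immediate consequence.

**Corollary 3.** *Fix $d$ and let $n\to\infty$. In each model, the following are equivalent:*

1. *$K\ge\log_2(d+1)$.*
2. *Some design admits a uniformly root-$n$ consistent estimator, in mean square.*
3. *Some design with Bernoulli$(1/2)$ treatments admits a uniformly consistent estimator.*

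Thus two words suffice for three latent edges per person, and five suffice for thirty-one. The separate randomization is essential. All five intervention terms in HPTN 037 went to the treated egos, so their recognition is a function of $(Z_{e(i)},G_i)$ and adds nothing to the case $K=0$. For the indirect effect, perfect exposure validation does not change the rate, whereas a single randomized word does.

### 3.3 Exact minimax risk and optimal allocation

For $d\ge M$, define
$$\tau=\frac1{M!}\min_P\max_{h\in\{0,\ldots,d\}}|P(h)|,\qquad p^*=(8Mn\tau^2)^{-1/(2M+1)},$$
where $P$ ranges over monic polynomials of degree $M$.

**Theorem 2.** *Fix $K$, suppose that all $m_j$ are equal, and let $n\to\infty$ with $M\le d=o(n)$. In the model $\mathcal M$,*
$$\mathsf R_K=\{1+o(1)\}\,(2M+1)\left\{\frac{\tau}{(8Mn)^M}\right\}^{2/(2M+1)}.$$
*This risk is attained by an estimator of the form (1) under the doubling design with $p=p^*$ and $s\to0$ sufficiently slowly.*

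In particular, dependent assignment, including random saturation, offers no first-order gain over independent assignment.

**Example 3.** Let $d=2$. With no words, $\tau=1$, the optimal treated fraction is $\frac12n^{-1/3}$, and $\mathsf R_0\sim\frac34n^{-2/3}$. With one word, $\tau=1/4$, the optimal fraction is $n^{-1/5}$, and $\mathsf R_1\sim\frac5{16}n^{-4/5}$. With two words the risk has order $1/n$.

### 3.4 Imperfect recall and comparison with a known network

The rates do not depend on error-free answers.

**Proposition 2.** *Suppose that, given the labels, each $G_i$ and $R_{ik}$ is misreported independently, with known sensitivity $f_1$ and known false-positive rate $f_0<f_1$. Then Theorem 1 continues to hold, with constants that also depend on $f_1-f_0$.*

A harder situation arises when memory varies between people and is related to their outcomes and degrees. It can be handled with *positive control words*, which every respondent has heard. HPTN 037 used one such term.

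**Assumption 4 (Individual forgetting).** Respondent $i$ has an unknown recall probability $\phi_i\ge\phi$, where $\phi>0$ is known. Each true "yes", whether for $G_i$, a tracer word or a control word, is reported with probability $\phi_i$. These recall events are independent of each other and of the labels. There are no false positives.

Draw all $Z_j$ and $W_{jk}$ independently from Bernoulli$(p)$, with $p=\phi/\{8(d+1)\}$. Let $\widetilde G_i$ and $\widetilde R_{ik}$ be the reports. Go through a list of $K'$ control words in order, and let $A_{i0},\ldots,A_{iK}$ be the successive waiting times until respondent $i$ recalls one. Define
$$\check\theta=\frac1N\sum_i\frac{Z_{e(i)}-p}{p}\,\bigl(1-\widetilde G_iA_{i0}\bigr)\left(1+\sum_{k=1}^K\prod_{r=1}^k\widetilde R_{ir}A_{ir}\right)\left(Y_i-\frac12\right).\tag{3}$$
Set $\check\theta=0$ if some respondent recalls at most $K$ control words.

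**Theorem 3.** *Let $K=\lceil\frac16\log_2n\rceil$ and $K'=\lceil\{2K+8\log(nN)\}/\phi\rceil$. Under Assumptions 1–4,*
$$\mathbb E(\check\theta-\theta)^2\le Cd/n,$$
*where $C$ depends only on $m,\Lambda,\phi$. In each of the three models there is a network on which every design and estimator has worst-case risk at least $(d+1)/(8n)$, even if that network is known before randomization.*

The last statement is an instance of the independent-set bound of Kandiros et al. (2026). What is new is that this benchmark can be reached without learning any edge.

## 4 Discussion

Theorem 1 explains why sensitivity analysis is needed in existing ENRTs. At a fixed treatment probability, no estimator is uniformly consistent, even with complete validation data and at most one latent edge per person. It also shows that a change of design removes this obstacle. Once tracer words are randomized, the edge probabilities and the interaction parameter are replaced by the degree bounds of Assumption 1.

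The main substantive requirement is Assumption 3. Untreated egos must pass words along the edges through which their treatment would have acted. This is most plausible for informational interventions with an active control arm. The data must be collected by design, so the estimators cannot be applied retrospectively to HPTN 037, and we report no empirical study.

The results also have mathematical limits. The constants in Theorem 1 deteriorate quickly with $K$, so the doubling design should be used with very few words in trials of ordinary size. We prove the exact constant only for $\mathcal M$. In the two smaller models it is an upper bound of the correct order. Finally, the lower bounds concern one round of randomization and yes/no recognition. Repeated rounds, or questions about the number of sources, define different problems.

## Appendix A: Proofs and technical details

### A.1 Results used from the literature

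Write TV for total variation distance.

**(T1)** *Efron–Stein inequality* (Boucheron et al., 2013, Theorem 3.1). Let $f$ be a square-integrable function of independent variables, and let $f^{(j)}$ result from replacing the $j$th variable by an independent copy. Then $\operatorname{Var}f\le\frac12\sum_j\mathbb E(f-f^{(j)})^2$.

**(T2)** (Joag-Dev and Proschan, 1983). Nondecreasing functions of two distinct coordinates of a multinomial vector have nonpositive covariance.

**(T3)** (Diaconis and Freedman, 1980). Draw $k$ balls from an urn of $u$ balls in at most $g$ colors. The color sequences obtained with and without replacement are within $2gk/u$ in TV.

**(T4)** (Ehm, 1991). A sum of $k$ independent Bernoulli$(p_i)$ variables is within $\sum_i(p_i-\bar p)^2/\{(k+1)\bar p(1-\bar p)\}$ of Binomial$(k,\bar p)$ in TV, where $\bar p$ is the mean of the $p_i$.

**(T5)** *Van Trees inequality* (Gill and Levit, 1995). Let $\zeta$ have density $\omega^{-1}\cos^2\{\pi\zeta/(2\omega)\}$ on $[-\omega,\omega]$. In a smooth model with Fisher information at most $I$, every estimator has $\mathbb E(\widehat\zeta-\zeta)^2\ge(I+\pi^2/\omega^2)^{-1}$.

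**(T6)** *Alternation theorem* (Cheney, 1966). On a finite set of at least $M+1$ reals, the monic polynomial of degree $M$ with least maximum modulus attains that modulus with alternating signs at $M+1$ points.

### A.2 Proof of Proposition 1 and Corollaries 1 and 2

Let $w_i^\circ$ be $w_i$ computed from the words held by $H_i$ alone. When the first factor of a summand in (1) is nonzero, the anchor has no words, so $w_i=w_i^\circ$. The summand therefore equals $\xi_i(1-G_i)w_i^\circ$, where
$$\xi_i=\left(b_i-\tfrac12\right)\frac{Z_{e(i)}}p-\left(a_i-\tfrac12\right)\frac{B_{e(i)}}{p_0}.$$
The variable $\xi_i$ has mean $b_i-a_i$ and is independent of the labels in $H_i$. An ego is untreated and holds no word of $S_l$ with probability $q^{1+sl}$. Hence $\mathbb E(1-G_i)w_i^\circ=q^{h_i}Q(q^{sh_i})$, which gives the expectation.

For the variance, write
$$\widehat\theta_Q=\frac{Q(1)}N\sum_i\xi_i+U,\qquad U=\frac1N\sum_i\xi_ig_i,\qquad g_i=(1-G_i)w_i^\circ-Q(1).\tag{A.1}$$
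The sums $\sum_{e(i)=j}\xi_i$ are independent over $j$, with second moments at most $m_j^2(1/p+1/p_0)/4$. This gives the first term of the bound.

We have $p_0\ge\max(2^{-M},1-Mp)$, $\mathbb E|\xi_i|\le1$ and $\mathbb E\xi_i^2\le C/p$. Also, $|g_i|\le2\Gamma$, and $g_i=0$ when all of $H_i$ is blank. Thus $\mathbb Eg_i^2\le4\Gamma^2Mpd$. Replacing $L_j$ by an independent copy $L_j'$ changes $NU$ by
$$\sum_{i:e(i)=j}(\xi_i-\xi_i')g_i+\sum_{i:j\in H_i}\xi_i(g_i-g_i').$$
The first sum has at most $m$ terms, each a product of independent factors. Its second moment is at most $C\Gamma^2d$.

The second sum is bounded in absolute value by $4\Gamma\,\mathbb I\{L_j\ne L_j'\}\sum_{i:j\in H_i}|\xi_i|$. The indicator has mean at most $2Mp$ and is independent of these $\xi_i$, whose anchors differ from $j$. Each $\xi_i$ shares its anchor with at most $m$ terms. The second moment is therefore at most $C\Gamma^2p(o_j^2+o_j/p)$. By (T1), Assumption 1 and $\sum_jo_j\le Nd$,
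$$\operatorname{Var}U\le C\Gamma^2d(1+pd)/n.\tag{A.2}$$

In $\mathcal M_{IE}$, deleting $1-G_i$ adds the term
$$\frac1N\sum_i\left(b_i-\tfrac12\right)\left(\frac{Z_{e(i)}}p-\frac{B_{e(i)}}{p_0}\right)G_iw_i^\circ.$$
It has mean zero. It has the same form as $U$, with $G_iw_i^\circ$ in place of $g_i$, and so it also satisfies (A.2). This proves Proposition 1.

Corollary 1 follows by substituting $u=q^{h_i}=1-\Pr(G_i=1)$. In both of its parts, $Q(1)=1$ and $\Gamma\le C$.

For Corollary 2, the bias is at most $(pd)^M$. Put $\mathrm{se}^2=\sum_jm_j^2/(4N^2p)\asymp1/(np)$. By (A.2), $\operatorname{Var}U=o(\mathrm{se}^2)$. The first term of (A.1) is a sum of $n$ independent variables, each bounded by $C/(np)=o(\mathrm{se})$, and its variance is at most $\{1+o(1)\}\mathrm{se}^2$. By Lindeberg's theorem, every sequence of networks and outcomes has a subsequence along which $(\widehat\theta_Q-\mathbb E\widehat\theta_Q)/\mathrm{se}$ converges to a centered normal law with variance in $[0,1]$. Uniform coverage follows. ∎

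### A.3 Priors for the lower bounds

We place priors on networks and outcomes, independently of the labels. Each prior comes with a surrogate target $\theta^*$ satisfying $\mathbb E(\theta-\theta^*)^2\le m/n$, and violates Assumption 1 with probability at most $15/n$. Let $\mathcal B(\boldsymbol L)$ be the Bayes risk for $\theta^*$ given the labels.

Estimators may be truncated to $[-1,1]$, so the loss is at most 4. The triangle inequality then gives, for every design and estimator,
$$\bigl\{\sup\mathbb E(\widehat\theta-\theta)^2\bigr\}^{1/2}\ge\{\mathbb E\,\mathcal B(\boldsymbol L)\}^{1/2}-Cn^{-1/2}.\tag{A.3}$$
The priors never depend on $\boldsymbol L$, but our method of bounding $\mathcal B(\boldsymbol L)$ may.

Fix the labels, and let $T=\sum_jZ_j$. For each of the $M$ sets $S\subseteq\{1,\ldots,K\}$, let $x_S$ be the fraction of egos that are untreated and hold no word of $S$. Then $x_S\le1-T/n$.

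**The prior $\Pi_0$.** There are no latent edges, and $\theta^*=\theta$. Draw $\beta$ uniformly from $[0,1]$. Independently for each anchor, draw $a\sim\text{Bernoulli}(1/2)$ and $b\sim\text{Bernoulli}(\beta)$, shared by its respondents.

If $T\ge n/2$, the unobserved values of $a$ give posterior variance at least $T/(4N^2)$. If $T<n/2$, the unobserved values of $b$ give posterior variance at least $(2m)^{-2}\operatorname{Var}(\beta\mid\text{data})$, and $\mathbb E\operatorname{Var}(\beta\mid\text{data})=1/\{6(T+2)\}$. In either case,
$$\mathcal B_0(\boldsymbol L)\ge c/(T+1).\tag{A.4}$$
This prior is supported in each model and has $\theta^*=\theta$, so no error term arises:
$$\sup\mathbb E(\widehat\theta-\theta)^2\ge c\,\mathbb E\frac1{T+1}\ge\frac c{n+1}.\tag{A.5}$$

**List priors.** Take integers $0\le t_0<\cdots<t_M\le d$, a probability vector $\mu$, and $\alpha,\beta\in[0,1]^{M+1}$. Independently for each anchor $j$, draw a type $l\sim\mu$. Given the type, independently draw $a\sim\text{Bernoulli}(\alpha_l)$, $b\sim\text{Bernoulli}(\beta_l)$, and a list of $t_l$ uniform egos with replacement.

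All respondents of $j$ receive these values of $a$ and $b$, and their $H_i$ is the set of listed egos other than $j$. Contaminated outcomes are zero. Put
$$\theta^*=\sum_l\mu_l(\beta_l-\alpha_l).$$
By independence, $\mathbb E(\theta-\theta^*)^2\le\sum_jm_j^2/N^2\le m/n$.

To check Assumption 1, extend every list to length $d$, and let $O_j$ count the appearances of $j$. Then $o_j\le mO_j$, $\mathbb EO_j^2\le2d^2$ and $\mathbb EO_j^4\le15d^4$. By (T2) and Chebyshev's inequality, $\Pr(\sum_jO_j^2>3nd^2)\le15/n$.

**Lemma A.1.** *Given the labels, the law of the data depends on $(\alpha,\beta)$ only through*
$$\sum_l\mu_l\alpha_lx_S^{t_l}\quad\text{and}\quad\sum_l\mu_l\beta_l(x_S+1/n)^{t_l},\qquad S\subseteq\{1,\ldots,K\}.$$

*Proof.* Each anchor contributes one independent triple $(Y,G,R)$. The law of $(G,R)$ does not involve $(\alpha,\beta)$, and $Y=0$ when $G=1$.

Consider the event that $Y=1$, $G=0$, and no word of $S$ is recognized. It is impossible if the anchor holds a word of $S$. Otherwise its probability is the first sum for an untreated anchor and the second sum for a treated one. The extra $1/n$ appears because listing the anchor itself has no effect. By inclusion–exclusion, these probabilities determine $\Pr(Y=1,G=0,R=r)$ for all $r$. ∎

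**The prior $\Pi_1$.** Let $d\ge M$ and $\nu=\lfloor d/M\rfloor\ge d/(2M)$. Use the list prior with $t_l=l\nu$, uniform $\mu$, $\beta=0$, and $\alpha$ uniform on $[\frac12-\eta,\frac12+\eta]^{M+1}$, for a constant $0<\eta\le1/4$. Its outcomes satisfy the restriction defining $\mathcal M_{IE}$.

Given the labels, define $u=(u_0,\ldots,u_M)$ by
$$\sum_{l=0}^Mu_ly^l=\eta2^{-M}\prod_S(y-x_S^\nu).$$
Then
$$\sum_l|u_l|\le\eta,\qquad\sum_lu_lx_S^{t_l}=0\ \text{ for all }S,\qquad\sum_lu_l=\eta2^{-M}\prod_S(1-x_S^\nu).\tag{A.6}$$
With prior probability at least $1-\sum_l|u_l|/(2\eta)\ge1/2$, the point $\alpha+u$ also lies in the cube. By Lemma A.1, the two points give the same data law. Their targets differ by $\Delta=\sum_lu_l/(M+1)$.

For any two laws whose targets differ by $\Delta$, the two risks of an estimator sum to at least $(1-\mathrm{TV})\Delta^2/2$. Integrating over these $\alpha$ gives $\mathcal B_1\ge\Delta^2/8$. Hence
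$$\mathcal B_1(\boldsymbol L)\ge c\prod_S(1-x_S^\nu)^2,\qquad 1-x_S^\nu\ge c\min(1,Td/n).\tag{A.7}$$

### A.4 A prior for undirected ego–ego networks

List priors are not symmetric. In an undirected network an edge also affects the answers at its other endpoint, and we must show that these answers reveal little.

**Lemma A.2.** *Let $d\ge M$, and let $n$ exceed a constant. There is a prior supported in $\mathcal M_{DE}$ for which $\mathcal B(\boldsymbol L)\ge c\min(1,Td/n)^{2M}$ for every $\boldsymbol L$.*

*Proof.* Let $\gamma,\eta\le1/4$ be small positive constants, and let $n\ge1/\gamma$. Choose $\lfloor\gamma n\rfloor$ egos uniformly as *receivers*, and reveal this set to the researcher. Each remaining ego is a *sender* and owns $d$ slots.

Draw $\alpha$ as in $\Pi_1$. Each receiver independently draws a uniform type $l$ and $a_i\sim\text{Bernoulli}(\alpha_l)$. It then takes $t_l=l\nu$ slots and is joined to their owners. All slots are drawn uniformly without replacement. All other potential outcomes are zero. The graph is undirected with degrees at most $d$, and we set
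$$\theta^*=-\frac{\lfloor\gamma n\rfloor}{n(M+1)}\sum_l\alpha_l.$$

Condition on the labels and the receiver set. Compute $x_S$ among the senders, and define $u$ as before, so that (A.6) holds. By Markov's inequality, with probability at least $1/2$ at least half of the treated egos are senders, in which case $x_S\le1-T/(2n)$. By the argument for (A.7), it suffices to show that the data laws at $\alpha$ and $\alpha+u$ are within $1/2$ in TV whenever both points lie in the cube.

*Step 1: reduction to counts.* The *profile* of a receiver is its type together with the sequence of labels of its slots' owners. Its *cell* is $C_i=(L_i,G_i,R_i)$, a function of its label and profile. There are at most $4M^2$ cells. Let $n_{cv}$ count the receivers with cell $c$ and profile $v$.

Given the profiles, the slots taken are uniformly random distinct slots with the required labels. The senders' answers depend only on which slots were taken by receivers of which labels. Their conditional law therefore depends only on $(n_{cv})$. So the full data can be generated, without knowing $\alpha$, from
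$$\mathcal D=\bigl((C_i,Y_i)_{i\text{ a receiver}},\,(n_{cv})\bigr).$$

*Step 2: sampling with replacement.* There are at most $2M$ labels, and at most a fraction $2\gamma$ of the slots is drawn. By (T3), applied given the types, drawing with replacement changes the law of $\mathcal D$ by at most $8M\gamma$. We make this change, after which the receivers are independent.

*Step 3: comparison within cells.* The law of the cells and of $(n_{cv})$ does not involve $\alpha$, and we condition on both. Outcomes are then independent between cells and exchangeable within cells, so it suffices to compare cell totals. Cells with $G=1$ have total zero.

In a cell with $G=0$ and $n_c\ge1$ members, the total is a sum of independent Bernoulli variables with means $\alpha_{l(i)}$, where $l(i)$ denotes the type. These means lie within $\eta$ of $1/2$. By (T4), the total is within $6\eta^2$ of the binomial law with the same mean, and likewise at $\alpha+u$. By Pinsker's inequality, the two binomial laws are within
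$$2n_c^{-1/2}\Bigl|\sum_{i:C_i=c}u_{l(i)}\Bigr|.\tag{A.8}$$

For a receiver holding no word of $S$,
$$\mathbb E\bigl[u_{l(i)}\,\mathbb I\{G_i=0,\ R_{ik}=0\text{ for all }k\in S\}\bigr]=\frac1{M+1}\sum_lu_lx_S^{t_l}=0.$$
For other receivers the event is empty. Inclusion–exclusion gives $\mathbb E(u_{l(i)}\mid C_i=c)=0$ in every cell with $G=0$. Given the cells alone, the types are independent, and $|u_l|\le\eta$. Hence (A.8) has expectation at most $2\eta$.

Altogether, the TV distance is at most $16M\gamma+4M^2(12\eta^2+2\eta)$. This is below $1/2$ for small enough $\gamma$ and $\eta$. ∎

### A.5 Proof of Theorem 1

*Upper bounds.* If $d<M$, Corollary 1(b) and Proposition 1 give risk at most $C/(np)$. Taking $p=1/2$ gives $C/n$.

If $d\ge M$ and $pd\le1$, Corollary 1(a) and Proposition 1 give risk at most $C/(np)+(pd)^{2M}$. If $pd>1$, the estimator zero has risk at most one. The choice $p=(2d)^{-1}(d/n)^{1/(2M+1)}$ gives the bound on $\mathsf R_K$. In $\mathcal M_{IE}$, none of these bounds requires $G_i$.

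*Lower bounds.* If $d<M$, use (A.5). If $d\ge M$, combine (A.3) with (A.7) or Lemma A.2. The worst-case risk is then at least $c\,\mathbb E\min(1,Td/n)^{2M}-C/n$. By (A.5) it is also at least $c/n$, which absorbs the error term and covers bounded $n$. Thus every design and estimator satisfy
$$\sup\mathbb E(\widehat\theta-\theta)^2\ge c\,\mathbb E\left[\frac1{T+1}+\min\left(1,\frac{Td}n\right)^{2M}\right].$$
Let $T_0=(n/d)^{2M/(2M+1)}$. The first term in brackets is at least $1/(2T_0)$ when $T\le T_0$, and the second is at least $1/T_0$ otherwise. This proves the bound on $\mathsf R_K$.

For Bernoulli treatments with $np\ge1$, Jensen's inequality gives $\mathbb E(T+1)^{-1}\ge1/(2np)$. The Paley–Zygmund inequality gives $\Pr(T\ge np/2)\ge1/8$. These prove the bound on $\mathsf R_K(p)$. ∎

Data on participants who are not respondents would not help. In all these priors, their own sets $H_i$ can be taken empty and their outcomes zero.

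### A.6 Proof of Theorem 2

**The extremal polynomial.** Let $P$ attain $\tau$. Comparison with $h^M$ gives $\tau\le d^M/M!$. The $M$th finite difference of $P$ with step $\nu$ equals $M!\nu^M$, so $\tau\ge(\nu/2)^M$. Hence $\tau\asymp d^M$, and
$$\varepsilon:=p^*d\asymp(d/n)^{1/(2M+1)}\to0.$$
The risk claimed in the theorem equals
$$\rho_n=\min_{p>0}\left\{\frac1{4np}+\tau^2p^{2M}\right\}=\frac{2M+1}{8Mnp^*}.$$
Note that $\rho_n\asymp\varepsilon^{2M}$, $np^*\to\infty$ and $n\rho_n\to\infty$.

Let $t_0<\cdots<t_M$ be the alternation points from (T6). Then $P$ has distinct roots $z_1,\ldots,z_M$ in $(0,d)$. Put
$$\chi_l=(-1)^{M-l},\qquad\mu_l=\frac{M!\,\tau}{\prod_{r\ne l}|t_l-t_r|}.$$
For any $f$, the sum $\sum_l\mu_l\chi_lf(t_l)$ is $M!\tau$ times the divided difference $f[t_0,\ldots,t_M]$. Taking $f=P$ shows that $\sum_l\mu_l=1$. Taking powers gives
$$\sum_l\mu_l\chi_lt_l^r=0\quad(0\le r<M),\qquad\sum_l\mu_l\chi_lt_l^M=M!\,\tau.\tag{A.9}$$
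Since $\tau\asymp d^M$, we have $\mu_l\ge c$. Since $\mu_l\le1$, we also have $|t_l-t_r|\ge cd$ for $l\ne r$.

**Upper bound.** Fix $s$ and take $p=p^*$. Let $Q$ interpolate $f(u)=u^{-1/s}$ at the $M$ points $q^{sz_r}$. The interval $[q^{sd},1]$ shrinks to $\{1\}$, and on it
$$|f^{(M)}|=\{1+o(1)\}\,s^{-M}\prod_{l=0}^{M-1}(1+ls).$$
Also, $|q^{sh}-q^{sz_r}|\le s|\log q|\,|h-z_r|$. The interpolation remainder formula gives
$$\max_{h\in\{0,\ldots,d\}}|1-q^hQ(q^{sh})|\le\{1+o(1)\}\,\tau p^M\prod_{l=0}^{M-1}(1+ls).$$
In particular, $Q(1)\to1$. Newton's form of the interpolant shows that $\Gamma$ stays bounded for fixed $s$. Since $d/n=o\{1/(np)\}$ and $p\to0$, Proposition 1 gives variance at most $\{1+o(1)\}/(4np)$.

The limiting ratio of the risk to $\rho_n$ is therefore at most $\prod_l(1+ls)^2$. Letting $s\to0$ slowly proves the upper bound.

**Lower bound.** We first perturb $\chi$ into a direction that is exactly invisible in the data.

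**Lemma A.3.** *Suppose $\lambda_1,\ldots,\lambda_M\ge0$ and $d\max_r\lambda_r\to0$. For large $n$ there is $\chi'=\chi+o(1)$ such that*
$$\sum_l\mu_l\chi_l'e^{-\lambda_rt_l}=0\quad(1\le r\le M),\qquad\sum_l\mu_l\chi_l'=\tau\prod_r\lambda_r.$$

*Proof.* Let $\psi(y)=\sum_l\mu_l\chi_l'e^{-yt_l/d}$, $y_r=d\lambda_r$ and $y_{M+1}=0$. Using divided differences, with repeated nodes allowed, impose the $M+1$ linear equations
$$\psi[y_1,\ldots,y_{r+1}]=0\quad(0\le r<M),\qquad\psi[y_1,\ldots,y_{M+1}]=(-1)^M\tau/d^M.$$
By the mean value theorem for divided differences, the coefficient of $\chi_l'$ in equation $r$ is $\mu_l(-t_l/d)^r/r!+o(1)$.

Without the $o(1)$ terms, (A.9) shows that $\chi$ solves the system. That system has a uniformly bounded inverse, because it is a Vandermonde system with separated nodes and $\mu_l\ge c$. Hence the perturbed system has a solution $\chi'=\chi+o(1)$. Newton's formula gives $\psi(y_r)=0$ for $r\le M$, and $\psi(0)=(-1)^M\tau d^{-M}\prod_{r\le M}(-y_r)=\tau\prod_r\lambda_r$. ∎

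*Step 1: the prior.* Fix $0<\delta<1/8$ and put $\varkappa=\frac12-2\delta$. Let $\Pi_2$ be the list prior with the above $(t_l,\mu_l)$ and the following law of $(\alpha,\beta)$. Draw a fair sign $\sigma$, and then draw $(\alpha,\beta)$ uniformly from the cube of half-width $\delta$ centered at
$$\left(\tfrac12-\sigma\varkappa\chi,\ \tfrac12+\sigma\varkappa\chi\right).$$
All coordinates lie in $[\delta,1-\delta]$.

Apply (A.3) to the mixture $\delta\Pi_0+\delta\Pi_1+(1-2\delta)\Pi_2$. Since $n\rho_n\to\infty$ and $\delta$ is arbitrary, it suffices to show that every sequence of label vectors satisfies
$$\liminf_n\frac{\delta\mathcal B_0+\delta\mathcal B_1+(1-2\delta)\mathcal B_2}{\rho_n}\ge(1-2\delta)(1-4\delta)^2.\tag{A.10}$$

*Step 2: reduction to sparse labels.* Pass to a subsequence attaining the lower limit, which we may assume finite. Then $\mathcal B_0$ and $\mathcal B_1$ are $O(\rho_n)$. For the rest of this proof, constants may depend on $\delta$ and the subsequence.

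By (A.4), $T\ge cnp^*\to\infty$. By (A.7), each of the $M$ factors $1-x_S^\nu$ is at least $c\varepsilon$, while their product is $O(\varepsilon^M)$. Each factor is therefore $O(\varepsilon)$. Put $\lambda_S^a=-\log x_S$ and $\lambda_S^b=-\log(x_S+1/n)$. Then
$$\frac{T-1}n\le\lambda_S^b\le\lambda_S^a,\qquad d\lambda_S^a\to0.$$
Let $\chi^a$ and $\chi^b$ be the vectors that Lemma A.3 provides for these two families.

*Step 3: separating bias from variance.* Let $\omega=T^{-1/4}$ and
$$\delta'=\delta-\omega-\|\chi^a-\chi\|_\infty-\|\chi^b-\chi\|_\infty,$$
so that $\delta'\to\delta$. Define an auxiliary law $\Pi'$ by
$$\alpha=\tfrac12-\sigma\varkappa\chi^a+V^a,\qquad\beta=\tfrac12+\sigma\varkappa\chi^b+V^b+\zeta\boldsymbol 1.$$
Here $V=(V^a,V^b)$ is uniform on $[-\delta',\delta']^{2M+2}$, $\zeta$ has the density in (T5), and $\sigma,V,\zeta$ are independent.

Given $\sigma$, this law is supported in the corresponding cube of $\Pi_2$ and has density at most $(2\delta')^{-2M-2}$. Thus $\Pi_2\ge(\delta'/\delta)^{2M+2}\Pi'$ as measures. Consequently, $\mathcal B_2$ is at least $1-o(1)$ times the Bayes risk under $\Pi'$.

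Reveal $V$ to the researcher. Under $\Pi'$,
$$\theta^*=\sum_l\mu_l(V_l^b-V_l^a)+\zeta+\sigma\varkappa\tau\Bigl(\prod_S\lambda_S^a+\prod_S\lambda_S^b\Bigr).$$
By Lemmas A.1 and A.3, $\sigma$ is independent of $(\text{data},V,\zeta)$. The Bayes risk is therefore at least
$$(1-4\delta)^2\tau^2\{(T-1)/n\}^{2M}+\inf_{\widehat\zeta}\mathbb E(\widehat\zeta-\zeta)^2.$$

*Step 4: information about $\zeta$.* Only the $T$ treated anchors carry information about $\zeta$. For each, the law of $(G,R)$ is free of $\zeta$. Given $G=0$ and $R$, the outcome is Bernoulli with a mean in $[\delta,1-\delta]$ whose derivative in $\zeta$ is one.

Whatever the type, the list consists only of blank egos with probability at least $(\min_Sx_S)^d\to1$. Hence the event that $G=0$ and only the anchor's own words are recognized has probability $1-o(1)$ for every type. On this event the Bernoulli mean is $\sum_l\mu_l\beta_l+o(1)$. By (A.9), this is within $\delta+o(1)$ of $1/2$.

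The total Fisher information is thus at most $T\{4/(1-4\delta^2)+o(1)\}$, uniformly in $V$ and $\zeta$. Since $\omega^{-2}=o(T)$, (T5) gives
$$\mathbb E(\widehat\zeta-\zeta)^2\ge\frac{1-4\delta^2-o(1)}{4T}.$$
Combining Steps 3 and 4,
$$\mathcal B_2\ge\{(1-4\delta)^2-o(1)\}\left\{\frac1{4T}+\tau^2\left(\frac Tn\right)^{2M}\right\}\ge\{(1-4\delta)^2-o(1)\}\rho_n.$$
This proves (A.10) and the theorem. ∎

### A.7 Proof of Proposition 2

In (1), replace each of $G_i$ and $R_{ik}$ by $(\text{report}-f_0)/(f_1-f_0)$. The product $(1-G_i)w_i$ is multilinear in these variables. Given the labels, the modified estimator therefore has mean $\widehat\theta_Q$ and independent summands. Its conditional variance is at most
$$C\Gamma^2N^{-2}\sum_i\left(\frac{Z_{e(i)}}p-\frac{B_{e(i)}}{p_0}\right)^2,$$
which has expectation at most $C\Gamma^2/(np)$. The same argument applies without the factor $1-G_i$. The upper bounds of Theorem 1 follow as before. The lower bounds persist because noisy answers can be simulated from exact ones. ∎

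### A.8 Proof of Theorem 3

In this section, constants depend only on $m,\Lambda,\phi$.

*Reduction to an infinite list.* By Chernoff's bound, a respondent recalls at most $K$ control words with probability at most $e^{-K'\phi/8}\le1/(nN)$. At a cost of $1/n$ in risk, we may therefore analyze (3) with an infinite list.

The $A_{ik}$ are then independent geometric variables with mean $1/\phi_i$ and second moment at most $2/\phi_i^2$. We can write $\widetilde G_iA_{i0}=G_iD_{i0}$ and $\widetilde R_{ik}A_{ik}=R_{ik}D_{ik}$. The $D_{ik}$ are independent of each other and of the labels, with mean one and second moment at most $2/\phi$. Put
$$X_{ik}=R_{ik}D_{ik},\qquad\check w_i=1+\sum_{k=1}^K\prod_{r\le k}X_{ir}.$$
For fixed $i$, the $X_{ik}$ are independent, with mean $\pi_i=1-q^{h_i+1}\le1/8$ and second moment at most $1/4$. Thus $\mathbb E\check w_i^2\le4$. The vector $\check w$ is independent of the treatments.

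*Bias.* Write $1-G_iD_{i0}=(1-G_i)+G_i(1-D_{i0})$. The second part contributes uncorrelated mean-zero summands to (3), with second moments at most $C/p$. Its mean square is at most $C/(np)\le Cd/n$. The first part contributes
$$\check\theta_1=\frac1N\sum_i\check\xi_i(1-G_i)\check w_i,\qquad\check\xi_i=\frac{Z_{e(i)}-p}p\left\{y_i(Z_{e(i)},\boldsymbol 0)-\frac12\right\}.$$
The $i$th summand has mean
$$(b_i-a_i)\,q^{h_i+1}\sum_{k=0}^K\pi_i^k=(b_i-a_i)(1-\pi_i^{K+1}).$$
The bias is at most $8^{-K-1}\le n^{-1/2}$.

*Variance from the treatments.* We have $\mathbb E|\check\xi_i|\le1$, $\mathbb E\check\xi_i^2\le1/p$ and $\mathbb E|\check w_i\check w_{i'}|\le4$. Resampling $Z_j$ changes $N\check\theta_1$ by at most
$$\mathbb I\{Z_j\ne Z_j'\}\left(\frac1p\sum_{i:e(i)=j}\check w_i+\sum_{i:j\in H_i}|\check\xi_i|\check w_i\right).$$
The two factors are independent, so the second moment is at most $C(1/p+po_j^2+o_j)$. Applying (T1) given $\check w$ yields $\mathbb E\operatorname{Var}(\check\theta_1\mid\check w)\le Cd/n$.

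*Variance from the words.* Up to an additive constant, $\mathbb E(\check\theta_1\mid\check w)=N^{-1}\sum_{k=1}^KF_k$, where
$$F_k=\sum_i(b_i-a_i)q^{h_i+1}\prod_{r\le k}X_{ir}.$$
For $r\le k$, resampling $W_{jr}$ changes $F_k$ by at most
$$\mathbb I\{W_{jr}\ne W_{jr}'\}\sum_{i:\,j\in H_i\cup\{e(i)\}}D_{ir}\prod_{r'\le k,\ r'\ne r}X_{ir'}.$$
The indicator is independent of the sum. By Minkowski's inequality, the second moment is at most $Cp(o_j+m)^24^{-k}$. Resampling $(D_{i1},\ldots,D_{ik})$ changes $F_k$ by a variable with second moment at most $4^{1-k}$.

By (T1), $\operatorname{Var}F_k\le Ck4^{-k}nd$. Summing standard deviations over $k$ gives $\operatorname{Var}\{\mathbb E(\check\theta_1\mid\check w)\}\le Cd/n$. This proves the upper bound.

*A known network.* Partition the egos into $g=\lceil n/(d+1)\rceil$ groups of size at most $d+1$. Let $H_i$ consist of the other egos in the group of $e(i)$. For each group, draw independent fair bits $a$ and $b$. All its respondents have outcome $b$ if some ego in the group is treated, and $a$ otherwise. This construction belongs to each of the three models.

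Under any assignment, one bit in each group is unobserved. If the groups have $N_1,\ldots,N_g$ respondents, the posterior variance of $\theta$ is at least
$$\frac14\sum_{r=1}^g\left(\frac{N_r}N\right)^2\ge\frac1{4g}\ge\frac{d+1}{8n}.\qquad∎$$
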